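# Recursive kernels and the memory cost of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volterra reservoir kernel of Gonon, Grigoryeva, and Ortega is universal among fading memory functionals, is evaluated by a contractive analytic recursion, and requires no choice of a maximal lag. It is shown that every kernel with the first two properties imposes such a lag implicitly. If a kernel given by a finite-dimensional contractive analytic recursion approximates the Volterra monomials of order $k$, then, with high probability, every kernel predictor built on $n$ independent input sequences has memory $O(n^{1/k}\log n)$, whatever the labels, loss, or regularization. A universal kernel of this type therefore has memory capacity $n^{o(1)}$ and needs superpolynomially many samples to learn a pure delay. The exponent $1/k$ is optimal, and every subpolynomial capacity is attained by a universal kernel with a scalar recursion. The Volterra kernel itself has capacity of order $\log n$. Analyticity is essential: a universal kernel with a $C^\infty$ recursion is constructed whose capacity is $(1-o(1))n$, the largest possible.

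**Index terms:** reservoir computing, Volterra series, recursive kernel, universality, memory capacity, sample complexity.

## I. Introduction

Kernel methods for input/output systems need kernels on semi-infinite sequences that are both expressive and computable. A standard way to obtain computability is to update the kernel by a recursion as the inputs arrive [1]–[5]. The **Volterra reservoir kernel** of Gonon, Grigoryeva, and Ortega [1] combines such a recursion with universality: the sections of one fixed kernel approximate every fading memory functional. Since neither a polynomial degree nor a number of lags has to be selected, it has been proposed as a lag-agnostic tool for systems with long memory [6].

Universality concerns all kernel sections, whereas a trained predictor lies in the span of the $n$ sections at the training inputs. This paper asks how far into the past that span can see, and how much could be gained by choosing a better recursion.

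Earlier results on memory do not answer this question. The classical bound on the memory capacity of $n$ features is $n$ [7], [8]. The trade-off between memory and nonlinearity in [9], and dimension bounds for kernel methods such as [10], show that $n$ features cannot approximate many more than $n$ orthogonal targets. They leave open the possibility that a universal kernel spends nearly all of its $n$ dimensions on linear memory. The curse of memory for recurrent networks [11]–[13] limits models with few states or with controlled weights. The span of the data has growing dimension and unrestricted coefficients, and exponential forgetting alone does not force its memory to be short.

### A. The results

We call a kernel *recursive* if it is the output of a finite-dimensional contraction driven by its two arguments. For independent training sequences with i.i.d. uniform entries, we obtain the following capacities with high probability.

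| Kernel | Memory capacity | Statement |
|---|---|---|
| Any analytic recursive kernel reaching order $k$ | $O(n^{1/k}\log n)$ | Theorem II.1 |
| Any universal analytic recursive kernel | $n^{o(1)}$ | Corollary II.3 |
| The Volterra reservoir kernel | $\Theta(\log n)$ | Theorem II.5 |
| A scalar analytic recursion reaching order $k$ | $\Omega((n/\log n)^{1/k})$ | Theorem III.1(i) |
| A universal scalar analytic recursion | above any prescribed $n^{o(1)}$ | Theorem III.1(ii) |
| A universal $C^\infty$ recursion in dimension four | $(1-o(1))n$ | Theorem III.2 |

The main result is the barrier in the first two rows. It turns universality, a qualitative hypothesis, into a quantitative obstruction to learning one explicit linear target, the delay. The fifth row shows that the barrier is exact. The last row shows that it cannot follow from counting dimensions.

Section II states the barrier and treats the Volterra kernel, and Section III contains the constructions. The proofs are in the appendices.

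### B. Notation and preliminary discussion

**Recursive kernels.** Let $U$ be the closed ball of radius $M$ in $\mathbb R^d$. Let $\mathcal U=U^{\mathbb Z_-}$, with the product topology; this is the set $K_M$ of [1]. Fading memory functionals are the continuous functions on $\mathcal U$. We write $(Tz)_t=z_{t-1}$ and call $z_0,\dots,z_{-h+1}$ the *last $h$ entries* of $z$. A kernel $K$ is always symmetric and positive semidefinite. Its sections are $K_z=K(z,\cdot)$ and its reproducing kernel Hilbert space (RKHS) is $\mathbb H$.

Let $X\subset\mathbb R^N$ be compact and convex. Let $\Phi:X\times U\times U\to X$ and $g:X\to\mathbb R$ be real analytic on neighborhoods of their domains. Suppose that $\|D_s\Phi(s,a,b)\|\le\theta$ on $X\times U\times U$, for some norm on $\mathbb R^N$ and some $\theta\in(0,1)$. Then
$$S(z,y)=\Phi\big(S(Tz,Ty),z_0,y_0\big)\tag{1}$$
has a unique solution $S:\mathcal U\times\mathcal U\to X$. A kernel of the form $K=g\circ S$ is an **analytic recursive kernel**. If $\Phi$ and $g$ are only $C^\infty$, it is a **smooth recursive kernel**.

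The Volterra kernel is
$$K^{\rm Volt}(z,y)=1+\sum_{r\ge1}\lambda^{2r}\prod_{t=0}^{r-1}\kappa(z_{-t},y_{-t}),\qquad \kappa(a,b)=\frac1{1-\tau^2\langle a,b\rangle},\tag{2}$$
where $\lambda,\tau>0$ and $\lambda^2<1-\tau^2M^2$. It is analytic recursive, with
$$\Phi(s,a,b)=1+\lambda^2\kappa(a,b)s,\qquad \theta=\frac{\lambda^2}{1-\tau^2M^2},\qquad X=[1,(1-\theta)^{-1}].$$
So are the recurrent Gaussian kernel of [2] in its contractive regime and the recursive linear kernel of [4],
$$L(z,y)=\sum_{t\ge0}4^{-t}\langle z_{-t},y_{-t}\rangle=\langle z_0,y_0\rangle+\tfrac14L(Tz,Ty).$$

A kernel is **universal** if the span of its sections is dense in $C(\mathcal U)$. It **reaches order $k$** if the uniform closure of that span contains $\prod_{t\in I}\langle z_{-t},\mathbf e_1\rangle$ for every set $I$ of $k$ distinct lags. A universal kernel reaches every order.

**The span of the data.** Let $\mu$ be the law on $\mathcal U$ under which the entries are independent and uniform on $U$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$. In the **independent design**, the training inputs $Z^1,\dots,Z^n$ are independent with law $\mu$. In the **trajectory design**, $Z^i=T^{i-1}Z$ for a single $Z\sim\mu$. Put
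$$\mathcal V_n=\operatorname{span}\{K_{Z^1},\dots,K_{Z^n}\}.$$
Every estimator given by the representer theorem belongs to $\mathcal V_n$.

**Memory.** Let $\zeta_{t,j}$ be the delay $z\mapsto\langle z_{-t},\mathbf e_j\rangle$, normalized in $L^2(\mu)$. These functions are orthonormal. If $P_n$ is the $L^2(\mu)$-projection onto $\mathcal V_n$, Jaeger's **memory capacity** [7] is
$$\mathrm{MC}_n=\sum_{t\ge0}\sum_{j=1}^d\|P_n\zeta_{t,j}\|_2^2\le n.$$
Allowing an intercept changes it by at most one.

We use two finer notions. Let $E_h$ be conditional expectation given the last $h$ entries. The space $\mathcal V_n$ **has horizon $h_*$** if
$$\|f-E_hf\|_\infty\le\theta^{\,h-h_*}\|f\|_2\qquad\text{for all }f\in\mathcal V_n,\ h\ge0.\tag{3}$$
Since $E_tf\perp\zeta_{t,j}$, this implies
$$\|P_n\zeta_{t,j}\|_2\le\theta^{\,t-h_*},\qquad \mathrm{MC}_n\le d\big(h_*+1+(1-\theta^2)^{-1}\big).\tag{4}$$
The space $\mathcal V_n$ **recalls $r$ lags** if $\|\zeta_{t,j}-P_n\zeta_{t,j}\|_2\le2^{-r}$ for all $t<r$ and all $j$. This implies $\mathrm{MC}_n\ge dr(1-4^{-r})$.

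Positive constants $c,C$ may change from line to line. They depend only on the kernel, the order $k$, and the target if there is one.

## II. The memory of a recursive kernel

### A. The memory barrier

**Theorem II.1 (Memory barrier).** *Let $K$ be an analytic recursive kernel that reaches order $k\ge1$. There is a constant $C$ such that, for every $n\ge2$ and under the independent design, $\mathcal V_n$ has horizon $Cn^{1/k}\log n$ with probability at least $1-1/n$.*

The theorem rests on a deterministic statement. Let $\mathcal F$ be the set of functions $\int K_y\,d\sigma(y)$, where $\sigma$ is a signed Borel measure on $\mathcal U$ of total variation at most one.

**Proposition II.2 (Pumping of nonlinear features).** *Under the same hypotheses on $K$, there is a constant $C$ such that, for every integer $h\ge1$, there are $f_1,\dots,f_{h^k}\in\mathcal F$ with*
$$\Big\|\sum_i\beta_if_i\Big\|_\infty\ge e^{-Ch}\|\beta\|_1\qquad\text{for all }\beta\in\mathbb R^{h^k}.$$

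Thus the recursion reproduces an interaction of order $k$ at $h^k$ different positions, and it cannot damp these copies faster than exponentially. The delay by $t$ steps is damped at least exponentially in $t$. To isolate it, a combination of sections has to cancel about $t^k$ stronger features, and a much smaller number of random sections cannot do so.

Appendix B proves the proposition. Appendix C proves the theorem and the following consequence.

**Corollary II.3 (The cost of universality).** *Let $K$ be a universal analytic recursive kernel, and consider the independent design.*

**(i)** *For every $\varepsilon>0$ and all large $n$, $\mathrm{MC}_n\le n^\varepsilon$ with probability at least $1-1/n$.*

**(ii)** *For every integer $p\ge1$, all large $t$, and all $n\le t^p$, we have $\|P_n\zeta_{t,1}\|_2\le\theta^{t/2}$ with probability at least $1-t^{-p}$.*

**(iii)** *Let $H=\sum_{t\ge0}(1+t)^{-a}\zeta_{t,1}$ with $a>1$. For every $\varepsilon>0$ and all large $n$, with probability at least $1-1/n$, every $f\in\mathcal V_n$ satisfies $\|f-H\|_2\ge n^{-\varepsilon}$.*

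**Remark II.4.** The functional $H$ is linear and has fading memory, so it is among the simplest targets covered by [1]. By (iii), no universal analytic recursive kernel learns it at an algebraic rate under this design, even from noiseless labels. The non-universal kernel $L$ does, by Theorem III.1(i) and its proof.

### B. The Volterra kernel has logarithmic memory

For the kernel (2), the order of the capacity can be determined exactly. The answer also holds for a single trajectory, the sampling scheme used in [1], here taken to be stationary.

**Theorem II.5 (Memory of the Volterra kernel).** *Fix admissible $\lambda$ and $\tau$. There are $c,C>0$ such that, under either design and with probability tending to one, the space $\mathcal V_n$ of $K^{\rm Volt}$ has horizon $C\log n$ and recalls $\lfloor c\log n\rfloor$ lags. In particular, $\mathrm{MC}_n=\Theta(\log n)$.*

See Appendix D for the proof. The Volterra kernel therefore needs exponentially many samples in $t$ to learn the delay by $t$ steps.

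## III. Examples at and beyond the barrier

### A. The barrier is sharp

Power series in a Hilbert space inner product are a known source of universal kernels [14]. Applied to $L$, they give recursive kernels with a scalar state, whose memory can be tuned through the Taylor coefficients.

**Theorem III.1 (Optimality of the barrier).** *Under the independent design, the following hold for all large $n$ with probability at least $1-1/n$.*

**(i)** *For the kernel $(1+L)^k$, which reaches order $k$, the space $\mathcal V_n$ recalls $\lfloor c(n/\log n)^{1/k}\rfloor$ lags.*

**(ii)** *Given positive integers $r_n=n^{o(1)}$, there is an entire function $g$, independent of $n$, such that $g\circ L$ is a universal analytic recursive kernel and $\mathcal V_n$ recalls $r_n$ lags.*

The proof, in Appendix E, shows that minimum norm interpolation achieves this recall.

### B. Smooth recursions escape the barrier

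**Theorem III.2 (A universal kernel with full memory).** *There is a universal smooth recursive kernel with $N=4$ such that $\mathrm{MC}_n/n\to1$ in probability under both designs.*

The construction, in Appendix F, uses a forgetting gate that is flat at one point. Typical inputs come close to that point, and the nonlinear features of their remote past are then almost erased. Nothing is erased completely, so universality survives.

## IV. Conclusions

Among universal kernels computed by a contractive analytic recursion, the logarithmic memory of the Volterra kernel can be raised to any subpolynomial function of the number of independent training sequences, and no further. Restricting to Volterra order $k$ raises the limit to $n^{1/k}$, up to logarithms. Giving up analyticity removes it.

These statements concern one fixed kernel, as does the universality theorem of [1]. They do not cover hyperparameters that vary with $n$. The kernels in Theorems III.1(ii) and III.2 are existence results in exact arithmetic, and no claim is made about their numerical stability.

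Theorem II.1 extends to well-spaced windows of one trajectory, as noted in Appendix C. For consecutive windows we have proved a barrier only for the Volterra kernel. The general case remains open, as does the case of noncontractive recursions.

## Appendix

### A. Small values of kernel sections

Throughout Appendices A–C, $K$ is an analytic recursive kernel. Iterating (1) gives a constant $B\ge1$ with
$$|K(z,y)-K(z',y)|\le B\theta^h\quad\text{if }z,z'\in\mathcal U\text{ share their last }h\text{ entries.}\tag{5}$$

**Lemma A.1.** *There is $\delta_0>0$ such that, with $\Omega$ the open $\delta_0$-neighborhood of $U$ in $\mathbb C^d$, the maps $S$ and $K$ extend boundedly to $\Omega^{\mathbb Z_-}\times\Omega^{\mathbb Z_-}$, as uniform limits of holomorphic functions of finitely many entries.*

*Proof.* Extend the norm to $\mathbb C^N$ by $\|s\|=\max_\varphi\|\mathrm{Re}(e^{i\varphi}s)\|$, which preserves the operator norms of real matrices. Fix $\theta'\in(\theta,1)$ and let $X_\eta$ be the closed complex $\eta$-neighborhood of $X$. For small $\eta$ and $\delta_0$, the map $g$ is holomorphic near $X_\eta$, and $\Phi$ is holomorphic near $X_\eta\times\overline\Omega^2$ with $\|D_s\Phi\|\le\theta'$ there.

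The image of this convex set lies within $\theta'\eta+C\delta_0$ of $X$. It lies in $X_\eta$ once $\delta_0$ is small enough. Start the recursion at a fixed point of $X$ and feed it the last $h$ entries. The resulting holomorphic functions converge uniformly as $h\to\infty$. ∎

We enlarge $B$ so that it also bounds the extension of $K$. Every $f\in\mathcal F$ inherits this extension, its bound, and (5).

The next lemma is of Remez type. Its one-variable part is classical (see [15]), and the reduction to rays goes back to [16].

**Lemma A.2.** *There is $C$ such that, for all $u,v\ge1$ and all $f\in\mathcal F$ with $\|f\|_\infty\ge e^{-u}$,*
$$\|f\|_2\ge e^{-Cu},\qquad \mu\big(|f|\le e^{-v}\big)\le Cv\,e^{-v/(Cu)}.$$

*Proof. One variable.* Let $\psi$ be holomorphic and bounded by $B$ on the $\delta_0/(2M)$-neighborhood of $[0,1]$, with $|\psi(0)|\ge e^{-u}$. Let $\omega$ map this neighborhood conformally onto the unit disc, with $\omega(0)=0$. Choose $r_0<r_1<1$ with $|\omega|\le r_0$ on $[0,1]$.

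By Jensen's formula, $\psi\circ\omega^{-1}/B$ has at most $Cu$ zeros $x_j$ in $|x|\le r_1$. Divide by their Blaschke factors. The quotient is bounded by one, has no zeros in $|x|<r_1$, and has modulus at least $e^{-Cu}$ at the origin. By Harnack's inequality, its modulus is at least $e^{-Cu}$ on $|x|\le r_0$.

Let $t_j\in[0,1]$ minimize $|\omega(t)-x_j|$. Since $\omega$ is bi-Lipschitz on $[0,1]$, the $j$th Blaschke factor at $\omega(t)$ has modulus at least $|\omega(t)-x_j|/2\ge c|t-t_j|$. The mean of $\log|t-t_j|$ over a set $E\subset[0,1]$ of positive length is at least $\log(|E|/2)-1$. Hence the mean of $\log|\psi|$ over $E$ is at least $-C_0u(1-\log|E|)$, for a constant $C_0\ge1$. Applied to a sublevel set, this gives
$$\big|\{t\in[0,1]:|\psi(t)|\le e^{-v}\}\big|\le e^{1-v/(C_0u)}\qquad(v\ge0).\tag{6}$$

*Many variables.* Let $z^*$ maximize $|f|$, and choose $1\le h\le Cv$ with $B\theta^h\le e^{-v}/2$. Let $f_h$ be $f$ with all but the last $h$ entries frozen at those of $z^*$. Then $|f-f_h|\le e^{-v}/2$.

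Put $m=dh$, and let $w^*\in U^h$ consist of the last $h$ entries of $z^*$. By polar coordinates, a uniform point of the convex body $U^h$ can be written as $w^*+t(w-w^*)$. Here $w$ is a random boundary point, and $t\in[0,1]$ is independent of $w$ with density $mt^{m-1}$. For each $w$, (6) applies to $\psi(t)=f_h(w^*+t(w-w^*))$.

The density of $t$ is at most $m$, so
$$\mu(|f|\le e^{-v})\le\mu(|f_h|\le e^{-(v-1)})\le m\,e^{1-(v-1)/(C_0u)}.$$
This is the second assertion.

For the first, take $v=3C_0u$. The set in (6) then has length below $1/4$, and the density of $t$ is at least $2^{-m}$ on $[1/2,1]$. Thus $\mu(|f|\ge e^{-v}/2)\ge2^{-m}/4$, where $m\le Cu$. ∎

### B. Proof of Proposition II.2

We express derivatives of $K$ as matrix products by Carleman linearization. We then repeat an invertible part of these products, an idea borrowed from pumping lemmas for rational series [17].

For $\xi\in\mathbb R^h$, let $z+\xi$ be the sequence obtained by adding $\xi_t\mathbf e_1$ to $z_{-t}$ for $0\le t<h$.

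**Step 1: a linear model.** Let $\mathcal P$ be the space of polynomials of degree at most $2k$ on $\mathbb R^N$. Put $D=\dim\mathcal P$, and let $\mathrm{ev}:\mathcal P\to\mathbb R$ be evaluation at zero. Write $s(z)=S(z,z)$, and let $\gamma(z)\in\mathcal P$ be the Taylor polynomial of $g(s(z)+\cdot)$ at zero.

For small real $\xi,\xi'$, let $A(z;\xi,\xi')$ be the endomorphism of $\mathcal P$ that sends $\phi$ to the Taylor polynomial of degree $2k$, at $x=0$, of
$$x\mapsto\phi\Big(\Phi\big(s(Tz)+x,\ z_0+\xi\mathbf e_1,\ z_0+\xi'\mathbf e_1\big)-s(z)\Big).$$
Its entries are analytic functions of $(s(Tz),z_0,\xi,\xi')$. For fixed $h$ and $\xi,\xi'\in\mathbb R^h$, we claim that
$$K(z+\xi,z+\xi')=\mathrm{ev}\,A(T^{h-1}z;\xi_{h-1},\xi'_{h-1})\cdots A(z;\xi_0,\xi_0')\,\gamma(z)+O\big(|(\xi,\xi')|^{2k+1}\big).\tag{7}$$

To see this, start the recursion at $s(T^jz)+x$, feed it the last $j$ perturbed inputs, and apply $g$. By induction on $j$, the output differs by $O(|(x,\xi,\xi')|^{2k+1})$ from the value at $x$ of the polynomial obtained by applying the $j$ rightmost matrices to $\gamma(z)$. The induction uses only that the argument of $\phi$ above vanishes at $(x,\xi,\xi')=0$. Taking $j=h$ and $x=0$ gives (7).

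Consequently, the product in (7) gives all derivatives of $K$ at $(z,z)$ of total order at most $2k$ in these directions.

**Step 2: two nondegeneracy conditions.** Write $A(z)=A(z;0,0)$. The maximum over $z$ of the rank of $A(T^{j-1}z)\cdots A(z)$ is nonincreasing in $j$. Choose $\ell>D^2$ such that it has the same value $\rho$ for all $j\ge\ell$. Call the lags $i\ell,\dots,(i+1)\ell-1$ *block $i$*, and put
$$A_i(z)=A(T^{(i+1)\ell-1}z)\cdots A(T^{i\ell}z).$$
Let $\Delta(z)$ be the sum of the squares of the $\rho\times\rho$ minors of $A_1(z)A_0(z)$. This function is continuous and not identically zero.

For a $k$-element set $I\subset\{0,\dots,2k\ell-1\}$, let $\partial_I=\prod_{t\in I}\partial/\partial\xi_t$, and let $\partial'_I$ be the same operator in the second argument. Put
$$G(z)=\big(\partial_I\partial'_JK(z,z)\big)_{I,J}.$$
By (7), $G$ is continuous.

Suppose the entries of $z$ are interior to $U$. Then $\beta^\top G(z)\beta$ is a limit of squared RKHS norms of difference quotients of $z\mapsto K_z$. Hence $G(z)$ is positive semidefinite, and the Cauchy–Schwarz inequality gives
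$$\Big|\sum_I\beta_I\,\partial_IK(z,y)\Big|^2\le\big(\beta^\top G(z)\beta\big)K(y,y).\tag{8}$$

We claim that $\det G$ is not identically zero. Suppose otherwise, and restrict to the sequences $0+\xi$ with $\xi\in(-M,M)^{2k\ell}$. On a small open set $O$ where $G$ has its maximal rank, there is a smooth nowhere vanishing vector $\beta(\xi)$ with $G\beta=0$. By (8), the operator $\sum_I\beta_I(\xi)\partial_I$ annihilates every kernel section on $O$. It therefore annihilates, as distributions, all uniform limits of combinations of sections. These include $\prod_{t\in J}\xi_t$, because $K$ reaches order $k$. But the operator sends this monomial to $\beta_J$. Thus every $\beta_J$ vanishes, a contradiction.

**Step 3: a periodic base point.** For $w\in(\operatorname{int}U)^{p\ell}$, let $z^w$ be the periodic repetition of $w$. By continuity, we can fix $p\ge2k$ so large that neither $\det G(z^w)$ nor $\Delta(z^w)$ vanishes identically in $w$. By cyclic permutation of $w$, the same is true of $\Delta(T^{i\ell}z^w)$ for $0\le i<p$.

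By Lemma A.1 and (7), these finitely many functions of $w$ are analytic on a connected open set. They are therefore simultaneously nonzero at some $w$. Fix the corresponding $z=z^w$ and drop it from the notation.

Now $G$ is positive definite, $A_{i+p}=A_i$, and $\operatorname{rank}(A_{i+1}A_i)=\rho$ for all $i$. As each $A_i$ has rank at most $\rho$, the map $A_{i+1}$ sends $\operatorname{im}A_i$ isomorphically onto $\operatorname{im}A_{i+1}$. Hence, for $1\le j\le k$,
$$\Pi_j=A_{2j-2+p}\cdots A_{2j-1}\quad\text{is an automorphism of }\operatorname{im}A_{2j-2}.\tag{9}$$

**Step 4: orthogonal derivatives.** For $v,v'\in\mathbb R^\ell$, let $\mathcal A_j(v,v')$ be the product of the factors in (7) that belong to block $2j-1$, with perturbations $v$ and $v'$ in that block. The map
$$v\mapsto\partial_\epsilon\mathcal A_j(\epsilon v,0)\big|_{\epsilon=0}$$
is linear from $\mathbb R^\ell$ to a space of dimension $D^2<\ell$. Choose $v^j$ in its kernel with $\|v^j\|_\infty=1$, and put
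$$\mathcal C_j=\partial_\epsilon\partial_{\epsilon'}\mathcal A_j(\epsilon v^j,\epsilon'v^j)\big|_{\epsilon=\epsilon'=0}.$$

For $\mathbf a\in\mathbb Z_{\ge0}^k$, let $v^j_{\mathbf a}$ be the perturbation $v^j$ placed in block
$$2j-1+p(a_1+\dots+a_j).$$
These $k$ blocks are distinct, and they determine $\mathbf a$. Let $\partial_{\mathbf a}$ be the mixed derivative in the directions $v^1_{\mathbf a},\dots,v^k_{\mathbf a}$.

If $\mathbf a\ne\mathbf a'$, some block is used by $\mathbf a$ and not by $\mathbf a'$. When $\partial_{\mathbf a}\partial'_{\mathbf a'}$ is applied to (7), that block is differentiated in the first argument only. Its factor vanishes, by periodicity and the choice of $v^j$. Therefore
$$\partial_{\mathbf a}\partial'_{\mathbf a'}K(z,z)=q(\mathbf a)\,\mathbf 1_{\mathbf a=\mathbf a'},\tag{10}$$
where
$$q(\mathbf a)=\mathrm{ev}\,\big(\mathcal C_k\Pi_k^{a_k}A_{2k-2}\big)\cdots\big(\mathcal C_1\Pi_1^{a_1}A_0\big)\gamma.$$
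Moreover, $q(0)=\beta^\top G\beta$ for the nonzero vector $\beta=v^1\otimes\dots\otimes v^k$, indexed by the sets with one lag in each of the blocks $1,3,\dots,2k-1$. Thus $q(0)>0$.

**Step 5: pumping.** Let $\chi_j$ be the characteristic polynomial of the automorphism (9). It has degree at most $D$ and a nonzero constant term. Multiplication by $x^{-1}$ is therefore a fixed linear map of $\mathbb R[x]/(\chi_j)$. Iterating it gives, for every integer $b\ge0$,
$$x^{-b}\equiv\sum_{i=0}^{D-1}c_{j,b,i}\,x^i\pmod{\chi_j},\qquad |c_{j,b,i}|\le e^{Cb}.$$
By the Cayley–Hamilton theorem, $A_{2j-2}=\sum_ic_{j,b,i}\Pi_j^{b+i}A_{2j-2}$. Substituting this into $q(0)$ yields, for every $\mathbf b\in\mathbb Z_{\ge0}^k$,
$$q(0)=\sum_{\mathbf i\in\{0,\dots,D-1\}^k}\Big(\prod_{j=1}^kc_{j,b_j,i_j}\Big)\,q(\mathbf b+\mathbf i).$$

Let $\mathbf b$ range over $\{0,D,\dots,(h-1)D\}^k$. The cubes $\mathbf b+\{0,\dots,D-1\}^k$ are disjoint. By the last identity, each contains a point $\mathbf a$ with $|q(\mathbf a)|\ge e^{-C_1h}$, for a constant $C_1$. Let $\mathcal I$ consist of one such point from each cube, so that $|\mathcal I|=h^k$.

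**Step 6: finite differences.** The entries of $z$ take finitely many values, all interior to $U$. For small $\delta>0$, the points $z+\delta\sum_j\epsilon_jv^j_{\mathbf a}$ with $\epsilon\in\{0,1\}^k$ therefore lie in $\mathcal U$. Let $\sigma_{\mathbf a}$ give them the masses $2^{-k}(-1)^{k-|\epsilon|}$, and put $f_{\mathbf a}=\int K_y\,d\sigma_{\mathbf a}(y)\in\mathcal F$.

By Lemma A.1, the function
$$(\epsilon,\epsilon')\mapsto K\Big(z+\sum_j\epsilon_jv^j_{\mathbf a},\ z+\sum_j\epsilon'_jv^j_{\mathbf a'}\Big)$$
is holomorphic and bounded by $B$ on the polydisc of radius $\delta_0$ in $\mathbb C^{2k}$. Cauchy's estimates and (10) give, uniformly in $\mathbf a$ and $\mathbf a'$,
$$\int f_{\mathbf a'}\,d\sigma_{\mathbf a}=4^{-k}\delta^{2k}\big(q(\mathbf a)\mathbf 1_{\mathbf a=\mathbf a'}+O(\delta)\big).$$

Let $\beta\in\mathbb R^{\mathcal I}$ have $\|\beta\|_1=1$, and pick $\mathbf a$ with $|\beta_{\mathbf a}|\ge h^{-k}$. Integration against $\sigma_{\mathbf a}$ gives
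$$\Big\|\sum_{\mathbf a'\in\mathcal I}\beta_{\mathbf a'}f_{\mathbf a'}\Big\|_\infty\ge4^{-k}\delta^{2k}\big(h^{-k}e^{-C_1h}-C\delta\big).$$
Taking $\delta=e^{-C_2h}$ with $C_2$ large completes the proof. ∎

### C. Proofs of Theorem II.1 and Corollary II.3

As is customary for smallest singular values [18], we bound the distance from each section to the span of the others. Put $h=\lceil n^{1/k}\rceil$, and let $V\subset L^2(\mu)$ be any subspace of dimension less than $n$.

Since $h^k\ge n$, the functions of Proposition II.2 have a combination $f=\sum_i\beta_if_i$, with $\|\beta\|_1=1$, that is orthogonal to $V$. We have $f=\int K_y\,d\sigma(y)\in\mathcal F$ and $\|f\|_\infty\ge e^{-Ch}$. By Lemma A.2, $\|f\|_2\ge e^{-Ch}$.

Put $\phi=f/\|f\|_2$ and $\psi(z)=\int K(z,y)\phi(y)\,d\mu(y)$. Then $\psi\in\mathcal F$, because $\int|\phi|\,d\mu\le1$. Furthermore,
$$\|\psi\|_\infty\ge\int\psi\,d\sigma=\|f\|_2\ge e^{-Ch},\qquad \operatorname{dist}_{L^2}(K_z,V)\ge|\psi(z)|.$$
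Applying Lemma A.2 to $\psi$ gives, with constants independent of $V$,
$$\mu\big(\operatorname{dist}_{L^2}(K_z,V)\le e^{-v}\big)\le Cv\,e^{-v/(Ch)}.$$
For $v=C_3h\log n$ with $C_3$ large, the right side is at most $n^{-2}$.

Condition on all training inputs except $Z^i$, and let $V$ be the span of their sections. A union bound over $i$ shows that, with probability at least $1-1/n$,
$$\Big\|\sum_i\alpha_iK_{Z^i}\Big\|_2\ge e^{-v}\|\alpha\|_\infty\ge n^{-1}e^{-v}\|\alpha\|_1\qquad\text{for all }\alpha\in\mathbb R^n.\tag{11}$$
On this event, (5) gives, for $f=\sum_i\alpha_iK_{Z^i}$ and every $t\ge0$,
$$\|f-E_tf\|_\infty\le B\theta^t\|\alpha\|_1\le Bne^v\theta^t\|f\|_2.\tag{12}$$
This is (3) with $h_*=Cn^{1/k}\log n$, and the theorem is proved.

For part (i) of the corollary, take $k>1/\varepsilon$ and use (4). For (ii), enlarge the sample to size $t^p$, take $k=2p$, and use (4).

For (iii), let $h_*=Cn^{1/k}\log n$ and $t=\lceil2h_*\rceil$. As $I-E_t$ is an orthogonal projection, for large $n$,
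$$\|H-P_nH\|_2\ge\|(I-E_t)H\|_2-\|(I-E_t)P_nH\|_2\ge c\,t^{1/2-a}-\theta^{h_*}\|H\|_2\ge c'h_*^{1/2-a}.$$
It suffices to take $k>(a-1/2)/\varepsilon$. ∎

The theorem also holds for the windows $Z^i=T^{im}Z$ of one trajectory when $m\ge Cn^{1/k}\log n$. Indeed, independently resampling all but the last $m$ entries of each window produces an independent design. By (5), this moves each section by at most $B\theta^m$, so (11) survives up to a factor of two.

### D. Proof of Theorem II.5

**The horizon.** Put $\bar\kappa(a,b)=\kappa(a,b)/\sqrt{\kappa(a,a)\kappa(b,b)}$. This function takes values in $(0,1]$ and equals one only when $a=b$. By compactness,
$$\nu=\max_{b\in U}\mathbb E\,\bar\kappa(a,b)<1,\qquad a\text{ uniform on }U.$$

Let $\Gamma_{ii'}=\prod_{t<r}\bar\kappa(Z^i_{-t},Z^{i'}_{-t})$. For $i<i'$, integrate out $Z^i_0,Z^i_{-1},\dots$ in this order. Under either design, the variable being integrated occurs in only one of the remaining factors. Hence $\mathbb E\,\Gamma_{ii'}\le\nu^r$.

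Choose $r\le C\log n$ with $\nu^r\le n^{-3}/2$. By Markov's inequality, $\sum_{i\ne i'}\Gamma_{ii'}\le1/2$ with probability at least $1-1/n$, and then $\Gamma\succeq I/2$. Every term of (2) is positive semidefinite and $\kappa(a,a)\ge1$, so the Gram matrix of $K^{\rm Volt}$ dominates $\lambda^{2r}I/2$.

For $f=\sum_i\alpha_iK_{Z^i}$ with $\|\alpha\|_1=1$, it follows that
$$\|f\|_\infty\ge\sum_i\alpha_if(Z^i)\ge\frac{\lambda^{2r}}{2n}\ge n^{-C}.$$
Lemma A.2 gives $\|f\|_2\ge n^{-C}$. Arguing as in (12), we obtain the horizon $C\log n$.

**Recall.** Let $\Sigma=\int K_z\otimes K_z\,d\mu(z)$, an operator on $\mathbb H$. Put $\Xi(z)=K_z\otimes K_z-\Sigma$ and $\bar\Xi=n^{-1}\sum_i\Xi(Z^i)$.

By (5), $\|\Xi-E_h\Xi\|_{\rm HS}\le C\theta^{h/2}$ pointwise. Under either design, $(E_h\Xi)(Z^i)$ is centered and independent of $Z^{i+h}$. Summing covariances gives $\mathbb E\|\bar\Xi\|_{\rm HS}^2\le C/n$. Hence $\|\bar\Xi\|\le n^{-1/4}$ with probability tending to one.

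Expanding (2) shows that $K^{\rm Volt}(z,y)-\lambda^{2t+2}\tau^2\langle z_{-t},y_{-t}\rangle$ is positive semidefinite. Thus $\|\zeta_{t,j}\|_{\mathbb H}\le C\lambda^{-t}$. Let $\phi$ be $\zeta_{t,j}$ minus its $\mathbb H$-projection onto $\mathcal V_n$. It vanishes on the sample, so
$$\|\phi\|_2^2=-\langle\phi,\bar\Xi\phi\rangle_{\mathbb H}\le C\lambda^{-2t}n^{-1/4}.$$
For small $c$ and large $n$, this is at most $4^{-r}$ whenever $t<r=\lfloor c\log n\rfloor$. ∎

### E. Proof of Theorem III.1

Put $R=4M^2/3$. Let $g(x)=\sum_jg_jx^j$ be entire, with $g_j\ge0$ and $g_1>0$. The kernel $g\circ L$ is analytic recursive with $X=[-R,R]$. It has the feature map
$$z\mapsto\bigoplus_j\sqrt{g_j}\,\Lambda(z)^{\otimes j},\qquad\Lambda(z)=(2^{-t}z_{-t})_{t\ge0}.$$
Its RKHS contains all monomials of degree $j$ whenever $g_j>0$, and $\|\zeta_{t,i}\|_{\mathbb H}\le C2^t$. If all $g_j$ are positive, the kernel is universal by the Stone–Weierstrass theorem.

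**Truncation.** Let $\mathcal E_{k,h}$ be the space of polynomials of degree at most $k$ in the last $h$ entries. Setting the older entries to zero moves the feature vector by at most $(g'(R)R)^{1/2}2^{-h}$. After also discarding the degrees above $k$, we find that every $f\in\mathbb H$ is uniformly within $\varepsilon_{k,h}\|f\|_{\mathbb H}$ of $\mathcal E_{k,h}$, where
$$\varepsilon_{k,h}=(g'(R)R)^{1/2}2^{-h}+\Big(\sum_{j>k}g_jR^j\Big)^{1/2}.$$

**Sampling.** We follow [19]. Products of orthonormal polynomials on $U$, with at most $k$ nonconstant factors, give an orthonormal basis $(\phi_i)$ of $\mathcal E_{k,h}$. Hence $\sum_i\phi_i^2\le\Gamma_kh^k$, where $\Gamma_k$ depends only on $k$ and $d$. In particular, $\dim\mathcal E_{k,h}\le\Gamma_kh^k$.

We use the matrix Chernoff bound [20, Theorem 1.1] in the following form. For $n$ independent positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $\Gamma$, the average has an eigenvalue below $1/2$ with probability at most $me^{-n/(8\Gamma)}$. Therefore, if
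$$\Gamma_kh^k\le n/(16\log n),\tag{13}$$
then, with probability at least $1-1/n$, every $P\in\mathcal E_{k,h}$ satisfies $\|P\|_2^2\le\frac2n\sum_iP(Z^i)^2$.

Let $\phi$ be $\zeta_{t,j}$ minus its $\mathbb H$-projection onto $\mathcal V_n$. It vanishes on the sample and is uniformly within $C2^t\varepsilon_{k,h}$ of some $P\in\mathcal E_{k,h}$. On the event above, it follows that
$$\|\phi\|_2\le C2^t\varepsilon_{k,h},\tag{14}$$
where $C$ depends only on the kernel.

**Part (i).** Take $g(x)=(1+x)^k$, $r=\lfloor c(n/\log n)^{1/k}\rfloor$, and $h=3r$. For small $c$, (13) holds. For $t<r$ and large $n$, (14) is at most $C4^{-r}\le2^{-r}$. With $g(x)=x$ and $k=1$, the same argument applies to $L$ itself.

**Part (ii).** We first record an elementary fact. Given $R'>0$, numbers $\varepsilon_n>0$, and positive integers $k_n\to\infty$, there is an entire function with positive coefficients such that
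$$\sum_{j>k_n}g_j(R')^j\le\varepsilon_n\qquad\text{for all }n.\tag{15}$$
Indeed, take $g_0=g_1=1$. For $j\ge2$, let $j!\,g_j(R')^j$ be the minimum of the finite set $\{1\}\cup\{\varepsilon_n:k_n<j\}$.

By increasing $r_n$, we may assume that $r_n\to\infty$. For large $n$, let $k_n$ be the largest $k\le n$ for which (13) holds with $h=3r_n$. Since $r_n=n^{o(1)}$, we have $k_n\to\infty$. Choose $g$ by (15) with $R'=R$ and $\varepsilon_n=4^{-3r_n}$. The kernel $g\circ L$ is universal. For $t<r_n$ and large $n$, (14) is at most $C4^{-r_n}\le2^{-r_n}$. ∎

### F. Proof of Theorem III.2

**The kernel.** Put $Q(z)=L(z,z)\in[0,R]$. Let $\chi:\mathbb R\to[0,1/2]$ be smooth and positive on $(0,\infty)$, and let $g$ be entire with positive coefficients. Both are specified below. Define
$$Y_t(z)=z_{-t}\prod_{j=1}^t\chi\big(Q(T^jz)\big),\qquad W(z)=\big(Q(z),Y_0(z),Y_1(z),\dots\big)\in\ell^2,$$
$$K=L+K',\qquad K'(z,y)=g\big(\langle W(z),W(y)\rangle\big).$$

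The function $J(z,y)=\sum_t\langle Y_t(z),Y_t(y)\rangle$ satisfies
$$J(z,y)=\langle z_0,y_0\rangle+\chi(Q(Tz))\,\chi(Q(Ty))\,J(Tz,Ty).$$
Thus $K$ is a smooth function of the state $(L(z,y),Q(z),Q(y),J(z,y))$, which obeys a smooth recursion on $[-R,R]\times[0,R]^2\times[-R,R]$. In the norm $\max(|s_1|,|s_2|,|s_3|,\eta|s_4|)$, the state derivative has norm at most $1/4+C\eta$. This is less than one for small $\eta$.

**Universality.** The vector $W(z)$ determines $z_0$ and $Q(Tz)=4(Q(z)-\|z_0\|^2)$. If $Q(Tz)=0$, then $Tz=0$. Otherwise, $Y_t(Tz)=Y_{t+1}(z)/\chi(Q(Tz))$. In both cases $W(z)$ determines $W(Tz)$, so the continuous map $W$ is injective.

The RKHS of $K$ contains that of $K'$, and hence all polynomials in the coordinates of $W$. The Stone–Weierstrass theorem shows that $K$ is universal.

**Choice of $\chi$ and $g$.** Under either design, the determinant of $(\langle Z^i_{-t},\mathbf e_1\rangle)_{i\le n,\,t<n}$ is a nonzero polynomial in independent variables with densities. The sections $L_{Z^i}$ are therefore almost surely linearly independent. Hence there are deterministic $\eta_n\in(0,1]$ such that, under both designs and with probability at least $1-1/n$,
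$$\Big\|\sum_i\alpha_iL_{Z^i}\Big\|_2\ge\eta_n\|\alpha\|_1\qquad\text{for all }\alpha.\tag{16}$$
For $n\ge2$, put $\varepsilon_n=\eta_n/n$, $m_n=\lceil\log n\rceil$, and $k_n=\lceil\sqrt{\log n}\rceil$.

Almost every sequence contains arbitrarily long runs of arbitrarily small entries, so $\inf_{j\ge1}Q(T^jz)=0$ almost surely. We can therefore choose $\delta_n\downarrow0$ so slowly that the sets
$$\mathcal G_n=\Big\{z:\min_{1\le j\le m_n}Q(T^jz)\le\delta_n\Big\}$$
satisfy $\mu(\mathcal G_n)\to1$.

Choose $\chi$ with $\chi\le\varepsilon_n$ on $[0,\delta_n]$ for all $n$. A sum of bump functions covering $(0,\infty)$, with sufficiently small positive coefficients, has this property, since each compact subset of $(0,\infty)$ meets only finitely many of these intervals. Choose $g$ by (15) with $R'=R^2+R$, which bounds $\|W\|^2$.

**The capacity.** If $z\in\mathcal G_n$, then $\|Y_t(z)\|\le2^{1-t}M\varepsilon_n$ for $t\ge m_n$. Together with (15), this shows that $K'_z$ is uniformly within $C\varepsilon_n$ of a polynomial $p_z$ of degree at most $k_n$ in $Q,Y_0,\dots,Y_{m_n-1}$. These polynomials lie in a space of dimension at most $(dm_n+2)^{k_n}=o(n)$.

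By Markov's inequality, with probability tending to one, (16) holds and all but $o(n)$ training inputs lie in $\mathcal G_n$. Consider the vectors $\alpha$ supported on those inputs that satisfy $\sum_i\alpha_ip_{Z^i}=0$. They form a space of dimension $n-o(n)$, on which
$$\Big\|\sum_i\alpha_iK'_{Z^i}\Big\|_2\le C\varepsilon_n\|\alpha\|_1\le\frac Cn\Big\|\sum_i\alpha_iL_{Z^i}\Big\|_2.$$

For large $n$, the corresponding functions $\sum_i\alpha_iK_{Z^i}$ therefore form a subspace of $\mathcal V_n$ of dimension $n-o(n)$. Every unit vector in it is within $C/n$ of the closed span $\mathcal L$ of the delays.

Finally, $\mathrm{MC}_n$ is the sum of the squared norms of the projections onto $\mathcal L$ of any orthonormal basis of $\mathcal V_n$. Choosing a basis that extends one of this subspace gives $\mathrm{MC}_n\ge(1-o(1))n$. Since $\mathrm{MC}_n\le n$, the theorem follows. ∎
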